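# Exact Online Summarization of Unbalanced Data via Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a convex relaxation of online subset selection returns the binary optimum if some groups of items are much larger than others. We consider programs indexed by $p\in(1,\infty]$, in which a new representative of $s$ items costs $\lambda s^{1/p}$ and this cost is relaxed by a Lorentz norm. The case $p=\infty$ is the program of Elhamifar and De Paolis Kaluza. We give deterministic exactness conditions for arbitrary dissimilarities and apply them to streams drawn from any fixed number of unit balls in $\mathbb R^m$, $m\ge2$. Groups have between $n$ and $\beta n$ items, uniformly random directions, unique medoids, and some items near their centers. With $1/p+1/q=1$ and a suitable $\lambda$, every batch is solved exactly with probability tending to one as $n\to\infty$, provided the centers are more than $2+60\,q\beta^{1/q}/(m-1)$ apart. For $p=\infty$, this improves the known dependence on $\beta$ by a factor of order $m$, and the resulting separation $O(1+\beta/m)$ has optimal order. For $q=\ln\beta$, separation $2+O(\log\beta/m)$ suffices. We show that no concave cost of group size improves the order of this excess over $2$ when $\beta\ge(56m)^2$ is a power of two.

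## 1. Introduction

Subset selection summarizes a dataset by a few of its own items. A standard formulation is facility location, which balances the cost of encoding the data against the number of representatives. Its convex relaxations penalize the row norms of an assignment matrix [2, 3]. Elhamifar and De Paolis Kaluza [1] extended this approach to data arriving in batches. Their main theorem gives conditions under which the $\ell_\infty$ relaxation is exact.

The usual benchmark for such conditions is the stochastic ball model, where groups are sampled from unit balls in $\mathbb R^m$ whose centers are at least $\Delta$ apart. Nellore and Ward [4] studied this model for squared distances, and Awasthi et al. [5] for Euclidean distances. Del Pia and Ma [6] disproved the claim in [5] that $\Delta>2$ always suffices. For $k$ groups of equal size, they proved exact recovery when $\Delta>3.29$ or $\Delta>2+O(\sqrt{k\log m/m})$.

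**Unbalanced Groups.** A rare event in a video may occupy far fewer frames than the background. Let $\beta$ bound the ratio between group sizes. On two uniformly sampled balls, the conditions of [1] require $\Delta\ge3+\beta$. The best general guarantee we know for this relaxation is $\Delta>2+\beta+O(\sqrt{k\log m/m})$ [6, Theorem 5]. Related guarantees for $k$-means relaxations [7, 8] also deteriorate as groups become unbalanced. We ask how much separation the imbalance really requires.

**Paper Contributions.** We extend the exactness theorem of [1] to a family of relaxations indexed by $p\in(1,\infty]$. We then bound the separation they need from above and below. The table summarizes the results for the ball model of Section 4.2, as the group sizes tend to infinity.

| Program | Sufficient separation | Necessary in the worst case |
|---|---|---|
| $p=\infty$, previous [6] | $2+\beta+O(\sqrt{k\log m/m})$ | |
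| $p=\infty$ | $2+60\beta/(m-1)$ | $(\beta-1)/(7m)$ |
| $p=2$ | $2+120\sqrt\beta/(m-1)$ | $2+(\sqrt\beta-1)/(7m)$ |
| $q=\ln\beta$, $\beta\ge e$ | $2+164\ln\beta/(m-1)$ | $2+\log_2\beta/(21m)$ |

The last lower bound holds for every concave cost of group size, when $\beta\ge(56m)^2$ is a power of two. Our upper bounds do not depend on $k$. They also allow an adversary to choose the distances of the items from their centers.

For $p=\infty$ our programs are exactly those of [1]. For finite $p$, both the binary objective and its relaxation differ from those of [1]. A change of objective is unavoidable, since the binary problem of [1] itself fails when $\beta$ exceeds a constant multiple of $m\Delta$.

**Paper Organization.** Section 2 reviews the formulation and Section 3 introduces our programs. Section 4 states the guarantees, which we prove in Section 5. Section 6 concludes.

## 2. Subset Selection Review

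Let $\mathcal E$ be the set of stored representatives and $\mathcal D$ the new batch. Let $d_{ij}$ be the cost of encoding $j\in\mathcal D$ by $i\in\mathcal E\cup\mathcal D$. An assignment matrix $Z$ satisfies

$$z_{ij}\ge0,\qquad \sum_{i\in\mathcal E\cup\mathcal D}z_{ij}=1\quad\text{for all }j\in\mathcal D. \tag{1}$$

We write $z_i$ and $d_i$ for the rows indexed by $i$.

The binary problem of [1] minimizes $\sum_{ij}d_{ij}z_{ij}$ plus $\lambda>0$ times the number of nonzero rows indexed by $\mathcal D$. The selected items are then added to $\mathcal E$. The relaxation replaces this count by $\sum_{i\in\mathcal D}\|z_i\|_p$.

For a binary solution, let $M(j)$ be the representative of $j$. Let $G_\ell=M^{-1}(\ell)$ be the group of a representative $\ell$, and let $N_\ell=|G_\ell|$. We call $\ell$ *old* if $\ell\in\mathcal E$ and *new* otherwise. A *medoid* of a group $G$ is an item $i\in G$ minimizing $\sum_{j\in G}d_{ij}$.

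Theorem 2 of [1] treats $p=\infty$. For $j$ in a new group, it compares $d_{M(j)j}+\lambda/N_{M(j)}$ with $d_{ij}$ for every non-representative $i$. The former must be at least $d_{ij}$ when $i$ is in the same group, and smaller than $d_{ij}$ otherwise.

Consider two uniformly sampled unit balls with $n$ and $\beta n$ items. As $n\to\infty$, the first requirement forces $\lambda/(\beta n)\ge1$ and the second forces $1+\lambda/n\le\Delta-2$. This gives the bound $\Delta\ge3+\beta$ quoted above.

## 3. Online Subset Selection with Size-Dependent Costs

Fix $p\in(1,\infty]$ and let $q\in[1,\infty)$ satisfy $1/p+1/q=1$. We set $0^{1/p}=0$, also for $p=\infty$. Our binary problem is

$$\min\ \sum_{i,j}d_{ij}z_{ij}+\lambda\sum_{i\in\mathcal D}\Big(\sum_jz_{ij}\Big)^{1/p}\quad\text{s.t. (1) and }z_{ij}\in\{0,1\}. \tag{2}$$

For a nonnegative vector $v$ with sorted entries $v_{(1)}\ge v_{(2)}\ge\cdots$, define the Lorentz norm

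$$\|v\|_{p,1}=\int_0^\infty\big|\{j:v_j>\tau\}\big|^{1/p}\,d\tau=\sum_r\big(r^{1/p}-(r-1)^{1/p}\big)v_{(r)} .$$

We relax (2) to

$$\min\ \sum_{i,j}d_{ij}z_{ij}+\lambda\sum_{i\in\mathcal D}\|z_i\|_{p,1}\quad\text{s.t. (1)}. \tag{3}$$

The weights of the sorted entries are nonnegative and nonincreasing. Hence the norm is a nonnegative combination of sums of largest entries, and (3) can be written as a linear program of polynomial size. For $p=\infty$, problems (2) and (3) are problems (6) and (10) of [1].

Facility location with concave costs was studied by Hajiaghayi, Mahdian and Mirrokni [9]. The penalty in (3) is the Lovász extension of $|S|^{1/p}$, a standard construction in structured sparsity [10]. Our contribution is the analysis of its exactness.

**Remark 1.** By Minkowski's inequality, $\|v\|_{p,1}\ge\|v\|_p$, with equality on binary vectors. Thus every binary minimizer of the $\ell_p$ relaxation in [1] also minimizes (3), and our relaxation is never the weaker one.

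## 4. Theoretical Analysis

### 4.1. Deterministic Conditions

Consider an assignment $M$ in which each new representative is the unique medoid of its group. Define

$$b_\ell=\begin{cases}\lambda N_\ell^{-1/q},&\ell\text{ new},\\0,&\ell\text{ old},\end{cases}\qquad \alpha_j=d_{M(j)j}+b_{M(j)} .$$

**Theorem 1.** *The binary matrix of $M$ is the unique minimizer of both (2) and (3) if the following conditions hold.*

1. *For every $j\in\mathcal D$ and every $e\in\mathcal E$ with $e\neq M(j)$, we have $\alpha_j<d_{ej}$.*
2. *Every $i\in\mathcal D$ satisfies at least one of the following:*
   - *(a) $\|(\alpha-d_i)_+\|_q<\lambda$;*
   - *(b) $\ell=M(i)$ is new, $\alpha_j<d_{ij}$ for all $j\notin G_\ell$, and $|d_{ij}-d_{\ell j}|\le b_\ell/(2q)$ for all $j\in G_\ell$.*

Neither symmetry nor the triangle inequality is needed. Condition 2(a) replaces the pairwise comparisons of [1] by one aggregate bound per candidate. For $p=\infty$ and $\mathcal E=\varnothing$, it is the uniform dual certificate of Nellore and Ward [4]. Condition 2(b) handles candidates that are close to a medoid, however small the gap between their encoding costs. This is where the Lorentz norm is needed.

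### 4.2. Exactness for Unbalanced Streams

Fix centers $c_1,\dots,c_k\in\mathbb R^m$, $m\ge2$, with pairwise distances at least $\Delta$. Fix also $\beta\ge1$ and a number $T$ of batches. Dissimilarities are Euclidean distances, and initially $\mathcal E=\varnothing$. We assume the following.

- **(A1)** In each batch, each ball contributes a prescribed number of items, either zero or between $n$ and $\beta n$.
- **(A2)** An item of ball $a$ has the form $x=c_a+r_x\omega_x$. The directions $\omega_x$ are independent and uniform on the unit sphere. The radii $r_x\in[0,1]$ are arbitrary and may depend on all the directions.
- **(A3)** In the batch where a ball first appears, its items almost surely have a unique medoid. Their smallest radius tends to zero in probability as $n\to\infty$.

These assumptions cover independent samples from rotation-invariant densities on the balls that give positive mass to every neighborhood of the center. Uniqueness of medoids is then [6, Lemma 1]. Different balls may have different densities. The freedom in (A2) is in the spirit of the semi-random mixtures of Awasthi and Vijayaraghavan [11].

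The *planted solution* of a batch selects the medoid of each ball that appears for the first time. It assigns every item to the representative of its own ball.

**Theorem 2.** *Assume (A1)–(A3), fix $p\in(1,\infty]$, and set $\lambda=\frac{4q}{m-1}(\beta n)^{1/q}$. Suppose that*

$$\Delta>\min\Big\{2+\frac{60\,q\beta^{1/q}}{m-1},\ \ 3+\frac{4\,q\beta^{1/q}}{m-1}\Big\}. \tag{4}$$

*Then, with probability tending to one as $n\to\infty$, the planted solution is the unique minimizer of both (2) and (3) in every one of the $T$ batches.*

The final summary therefore contains exactly one item from each ball that has appeared. The upper bounds in the table correspond to $q=1$, $q=2$ and $q=\ln\beta$. At a fixed separation $\Delta>2$, the relaxation of [1] tolerates size ratios linear in the dimension. With $p$ close to one, (3) tolerates size ratios exponential in the dimension.

**Remark 2.** For $T=1$ and $p=\infty$, the conclusion also holds for the $k$-median linear program of [5, 6], with $k$ the number of balls present. Indeed, adding $\lambda k$ to the cost of any feasible point of that program gives at least its objective in (3). Equality holds at the planted solution.

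### 4.3. Lower Bounds

We now replace $\lambda s^{1/p}$ in (2) by any concave function $f$ on the nonnegative integers with $f(0)=0$. Consider a single batch with $\mathcal E=\varnothing$, sampled independently and uniformly from each ball. Let the smallest and largest groups have centers at distance exactly $\Delta\ge2$. We say that a class of costs *fails* if, with probability tending to one, the planted solution minimizes the binary problem for no $f$ in the class.

**Theorem 3.** *Let $m\ge2$.*

1. *Take two balls with $n$ and $\beta n$ items, where $n$ is even and $\beta\ge2$ is an integer. Fix $p\in(1,\infty]$ and put $\xi=q(\beta^{1/q}-1)/(7m)$. If $\Delta<\max\{\xi,\ 2+\xi/p\}$, then the class $\{\lambda s^{1/p}:\lambda>0\}$ fails.*
2. *Take balls with $n,2n,\dots,2^Ln$ items, where $\beta=2^L\ge(56m)^2$. If $\Delta<2+\log_2\beta/(21m)$, then the class of all concave costs fails.*

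For $\beta\ge2^q$, Theorems 2 and 3 show that the separation needed by (3) is $\Theta(1+q\beta^{1/q}/m)$, with absolute constants. If also $p\le2$, they determine the excess $\Delta-2$ up to an absolute factor. The lower bounds concern the binary problem, so a tighter relaxation cannot avoid them.

## 5. Proofs

### 5.1. Proof of Theorem 1

We claim that for every $i\in\mathcal D$ and every nonempty $S\subseteq\mathcal D$,

$$\sum_{j\in S}(\alpha_j-d_{ij})\le\lambda|S|^{1/p}, \tag{5}$$

with equality exactly when $i$ is a new representative and $S=G_i$. In that case equality follows from the definition of $b_i$.

Under condition 2(a), Hölder's inequality makes (5) strict.

Suppose condition 2(b) holds. Write $G=G_\ell$, $N=N_\ell$, $b=b_\ell$ and $Y_j=d_{\ell j}-d_{ij}$. Deleting an element outside $G$ from $S$ strictly increases the left side of (5) and does not increase the right side. It therefore suffices to treat nonempty $S\subseteq G$. With $s=|S|$, inequality (5) becomes

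$$\sum_{j\in S}Y_j\le sb\big((N/s)^{1/q}-1\big).$$

Since $\ell$ is the unique medoid, $\sum_{j\in G}Y_j\le0$, with equality only for $i=\ell$. This settles $s=N$. For $0<s<N$, we bound the sum either directly or through its complement in $G$:

$$\sum_{j\in S}Y_j\le\frac b{2q}\min\{s,N-s\}\le\frac bq\,\frac{s(N-s)}N<\frac{sb}q\ln\frac Ns\le sb\big((N/s)^{1/q}-1\big).$$

This proves the claim.

Now let $Z$ satisfy (1), and put $S_{i,\tau}=\{j:z_{ij}>\tau\}$. The objective of (3) minus $\sum_j\alpha_j$ equals

$$\sum_{e\in\mathcal E}\sum_j(d_{ej}-\alpha_j)z_{ej}+\sum_{i\in\mathcal D}\int_0^1\Big(\lambda|S_{i,\tau}|^{1/p}-\sum_{j\in S_{i,\tau}}(\alpha_j-d_{ij})\Big)d\tau .$$

All terms are nonnegative, and they vanish for the matrix of $M$. If they vanish for $Z$, then condition 1 and the equality case of (5) show that $z_{ij}>0$ only for $i=M(j)$. So the minimizer of (3) is unique. It is binary, and the two objectives agree on binary matrices, so it is also the unique minimizer of (2). ∎

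### 5.2. Estimates on the Sphere

From here on, $|\cdot|$ applied to a vector is the Euclidean norm, and $\omega$ is uniform on the unit sphere. Put

$$\gamma=\Delta-2,\qquad b_-=\frac{4q}{m-1},\qquad b_+=b_-\beta^{1/q}.$$

Condition (4) says that $\gamma>\min\{15b_+,\,1+b_+\}$. In particular, $\gamma>b_+$. Define

$$\Psi_b(v)=\mathbb E\Big(1+\frac{1-|\omega-v|}{b}\Big)_+^q .$$

For $v\neq0$, we write $\rho=|v|$, $U=\langle\omega,v\rangle/\rho$ and $t=|\omega-v|$.

We use one published inequality. If $F$ is $K$-Lipschitz on the unit sphere of $\mathbb R^m$ for the geodesic distance, then for all real $s$,

$$\mathbb E\,e^{s(F-\mathbb EF)}\le e^{s^2K^2/(2(m-1))}. \tag{6}$$

This is Herbst's bound [13] for the sharp logarithmic Sobolev inequality on the sphere [12].

**Lemma 1.** *If $|v|\le1$ and $b\ge b_-$, then*

$$\mathbb E|\omega-v|\ge1+0.185|v|^2\qquad\text{and}\qquad\Psi_b(v)\le e^{-0.06\,q|v|^2/b}.$$

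*Proof.* We may assume $v\ne0$. We can write $U=R\cos\phi$ with $0\le R\le1$ and $\phi$ a uniform angle. Hence $\mathbb E\sqrt{1-U^2}\ge\mathbb E|\sin\phi|=2/\pi$.

The number $t$ is the length of the planar vector $(1-\rho U,\ \rho\sqrt{1-U^2})$. Jensen's inequality and concavity of the square root give

$$\mathbb Et\ge\sqrt{1+4\rho^2/\pi^2}\ge1+\big(\sqrt{1+4/\pi^2}-1\big)\rho^2\ge1+0.185\rho^2 .$$

The spherical gradient of $t$ has norm $\rho\sqrt{1-U^2}/t$. This is at most $\rho$, because $t^2=(\rho-U)^2+1-U^2$. Put $s=q/b\le(m-1)/4$. Using $(1+y)_+^q\le e^{qy}$ and (6), we obtain

$$\Psi_b(v)\le\mathbb Ee^{s(1-t)}\le\exp\big(-0.185s\rho^2+s\rho^2/8\big)=e^{-0.06s\rho^2}.\qquad∎$$

The next lemma removes the dependence on the number of balls. Its first step is Blichfeldt's packing inequality [14].

**Lemma 2.** *Let $v_1,v_2,\dots$ be finitely many vectors of length at least $1$, with pairwise distances at least $2$. If $b_a\in[b_-,1/14]$ for all $a$, then*

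$$\sum_a\Psi_{b_a}(v_a)\le10\cdot0.853^{(m-1)/2}.$$

*Proof.* For any point $y$ and any $r$ of the vectors,

$$2r(r-1)\le\sum_{a<a'}|v_a-v_{a'}|^2\le r\sum_a|y-v_a|^2 .$$

So at most five of the vectors lie within distance $x_1=\sqrt{1.6}$ of $y$. With $t_a=|\omega-v_a|$, it follows that

$$\sum_a\Pr(t_a\le x_1)\le5. \tag{7}$$

Fix one vector, of length $\rho\ge1$, and let $h=(m-1)/2$. For $0<x\le x_1$, the event $t\le x$ is the event $U\ge\tau_x$, where

$$\tau_x=\frac{\rho^2+1-x^2}{2\rho}>0.$$

It has probability zero if $\tau_x\ge1$. Otherwise, since $U$ has density proportional to $(1-u^2)^{h-1}$, the substitution $1-u^2=(1-\tau_x^2)y$ gives

$$\Pr(t\le x)=C_m(1-\tau_x^2)^h\int_0^1\frac{y^{h-1}\,dy}{\sqrt{1-(1-\tau_x^2)y}} .$$

The integral is nondecreasing in $x$. Moreover, with $w=\rho^2-1\ge0$ and $Q(x)=x^2(4-x^2)$,

$$\frac{4\rho^2(1-\tau_x^2)}{Q(x)}=1-\frac{w^2}{Q(x)}+\frac{2w}{4-x^2},$$

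which is also nondecreasing on $(0,x_1]$. Therefore

$$\Pr(t\le x)\le\big(Q(x)/Q(x_1)\big)^h\Pr(t\le x_1).$$

Let $x_0=15/14$. Then $Q(x_0)/Q(x_1)<0.853$, and $Q(x)/x$ is increasing on $(0,x_0]$. Together with (7), this gives

$$\sum_a\Pr(t_a\le x)\le P_0\,(x/x_0)^h\quad\text{for }0<x\le x_0,\qquad P_0=5\cdot0.853^h .$$

The integrand defining $\Psi_{b_a}(v_a)$ vanishes for $t_a\ge x_0$. For $t_a<x_0$, it is at most

$$e^{(q/b_a)(1-t_a)}\le(x_0/t_a)^{h/2},$$

because $e^{1-t}\le1/t$ and $q/b_a\le h/2$. Integrating the tail probabilities yields

$$\sum_a\Psi_{b_a}(v_a)\le P_0\int_0^\infty\min\{1,u^{-2}\}\,du=2P_0 .\qquad∎$$

**Lemma 3.** *Assume (4) and let $b_1,\dots,b_k\in[b_-,b_+]$. If $0<|z-c_a|\le1$ for some $a$, then*

$$\sum_{a'=1}^k\Psi_{b_{a'}}(z-c_{a'})<1 .$$

*Proof.* Let $\rho=|z-c_a|$. For $a'\ne a$, we have $|c_{a'}+\omega-z|\ge1+\gamma-\rho$. If $\rho\le\gamma-b_+$, all terms with $a'\neq a$ therefore vanish, and Lemma 1 finishes the proof.

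Otherwise $\gamma<1+b_+$, so (4) gives $\gamma>15b_+$. Hence $14b_+<\rho\le1$. This implies $b_+<1/14$ and $m\ge58$, and also

$$\frac{0.06\,q\rho^2}{b_a}\ge0.06\cdot196\,b_+\ge\frac{47}{m-1}.$$

By Lemma 1 and the inequality $e^{-y}\le1/(1+y)$, the term $a'=a$ is at most $1-47/(m+46)$.

By Lemma 2, the other terms sum to at most $10\cdot0.853^{(m-1)/2}$. At $m=58$ this is less than $0.11$, while $47/(m+46)>0.45$. Since $(m+46)\,0.853^{(m-1)/2}$ decreases in $m$, the total is less than one for all $m\ge58$. ∎

### 5.3. Proof of Theorem 2

**Removing the radii.** By the triangle inequality, $r\mapsto r-|r\omega-v|$ is nondecreasing. So for every item $x$ of ball $a$ and every point $z$,

$$|x-c_a|-|x-z|\le1-|c_a+\omega_x-z| . \tag{8}$$

The right side depends only on the direction of $x$.

**A uniform bound away from the centers.** Let

$$\rho_0=\min\Big\{\frac1{m-1},\ \frac{\gamma-b_+}3\Big\},$$

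and let $\mathcal K$ be the compact set of points $z$ with $\rho_0\le|z-c_a|\le1$ for some $a$. By Lemma 3 and uniform continuity, there are $\eta\in(0,\rho_0]$ and $\varepsilon>0$ such that

$$\sum_a\mathbb E\Big(1+\frac{1+\eta-|c_a+\omega-z|}{b_a}\Big)_+^q\le1-\varepsilon$$

for all $z\in\mathcal K$ and all $b_1,\dots,b_k\in[b_-,b_+]$.

In a given batch, let $A_a$ be the set of items of ball $a$. For nonempty $A_a$, put $N_a=|A_a|$ and $b_a=\lambda N_a^{-1/q}$, whether or not the ball has appeared before. Then $b_a\in[b_-,b_+]$.

The integrands above are bounded and equicontinuous in $(z,b_a)$, so the law of large numbers holds uniformly. With probability tending to one, every batch therefore satisfies

$$\sum_{a:A_a\ne\varnothing}\frac1{N_a}\sum_{x\in A_a}\Big(1+\frac{1+\eta-|c_a+\omega_x-z|}{b_a}\Big)_+^q<1\quad\text{for all }z\in\mathcal K. \tag{9}$$

**Locating the medoids.** Let $\hat c_a$ be the medoid of ball $a$ in the batch where it first appears, and let $r_{\min}$ be the smallest radius in that group. Comparing the medoid with the item of smallest radius and using (8), we get

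$$-r_{\min}\le\frac1{N_a}\sum_{x\in A_a}\big(|x-c_a|-|x-\hat c_a|\big)\le\frac1{N_a}\sum_{x\in A_a}\big(1-|c_a+\omega_x-\hat c_a|\big).$$

By the uniform law of large numbers and Lemma 1, the right side is at most $-0.185|\hat c_a-c_a|^2+o(1)$ in probability. By (A3), with probability tending to one,

$$|\hat c_a-c_a|\le\eta\quad\text{for every ball that appears.} \tag{10}$$

**Checking Theorem 1.** Assume (9) and (10), and argue by induction on the batch. The stored representatives are the points $\hat c_a$ of the balls seen earlier. For the planted assignment and $x\in A_a$, in both old and new groups,

$$\alpha_x\le|x-c_a|+\eta+b_a. \tag{11}$$

If $z$ is within $\rho_0$ of a different center, then

$$|x-z|\ge1+\gamma-\rho_0>1+\eta+b_+\ge\alpha_x. \tag{12}$$

Applying this to the stored representatives gives condition 1.

For condition 2, let $z$ be an item of ball $a$. There are three cases.

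- *The item lies in $\mathcal K$.* We have $\lambda^q=N_{a'}b_{a'}^q$ for each ball $a'$ present. By (8) and (11), $\lambda^{-q}\|(\alpha-d_z)_+\|_q^q$ is at most the left side of (9). So 2(a) holds.
- *$|z-c_a|<\rho_0$ and the group is new.* For $x\in A_a$, the distances $|x-z|$ and $|x-\hat c_a|$ differ by at most $2\rho_0\le b_a/(2q)$. Together with (12), this gives 2(b).
- *$|z-c_a|<\rho_0$ and the group is old.* By (12), only items of $A_a$ contribute to $(\alpha-d_z)_+$. Each contributes at most $2\rho_0<b_a$. Thus $\|(\alpha-d_z)_+\|_q<b_aN_a^{1/q}=\lambda$, and 2(a) holds.

Theorem 1 applies to this batch, which completes the induction. ∎

### 5.4. Proof of Theorem 3

Write $b(s)=f(s)/s$, $f'(s)=f(s+1)-f(s)$ and $\sigma=1/(7m)$. Fix $\varepsilon>0$. We compare the planted solution with three alternatives. The changes in encoding cost do not involve $f$. Hence, with probability tending to one, the inequalities below hold simultaneously for every $f$ for which the planted solution is optimal. We use that the medoids converge to the centers, as in (10), and that the samples become dense in the balls.

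**Splitting a group.** Take a group of even size $N$, with its center at the origin. Divide it into two equal halves according to the first coordinate. Represent the halves by items close to $\pm\rho e_1$, where $\rho=\mathbb E|U|/2$ and $U$ is the first coordinate of $\omega$.

For a uniform point $x$ in the ball, we have $\mathbb E|x|^{-1}=m/(m-1)\le2$ and

$$|x-v|\le|x|+\frac{|v|^2-2\langle x,v\rangle}{2|x|}.$$

The division agrees with the sign of the first coordinate for all but $o(N)$ items. So the limiting saving per item is at least

$$\rho\,\mathbb E|U|-\rho^2=\frac{(\mathbb E|U|)^2}4\ge\frac1{2\pi m}>\sigma .$$

Here $\mathbb E|U|=\mathbb E|g_1|/\mathbb E|g|\ge\sqrt{2/(\pi m)}$ for a standard Gaussian vector $g$. The penalty increases by $2f(N/2)-f(N)$, so optimality requires

$$b(N/2)-b(N)\ge\sigma. \tag{13}$$

**Merging two groups.** Assign the whole smallest group to the medoid of the largest. The encoding cost rises by at most $n(\Delta+\varepsilon)$. By concavity, the penalty of the largest group rises by at most $nf'(\beta n)$. Thus

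$$b(n)-f'(\beta n)\le\Delta+\varepsilon. \tag{14}$$

**Moving one item.** Reassign only the item of the smallest group that is closest to the center of the largest. Its encoding cost rises by at most $\gamma+\varepsilon$. Thus

$$f'(n-1)-f'(\beta n)\le\gamma+\varepsilon. \tag{15}$$

**Part 1.** Let $f(s)=\lambda s^{1/p}$. Since $2^{1/q}-1\le1/q$, inequality (13) gives $b(\beta n)\ge q\sigma$. We also have

$$b(n)=\beta^{1/q}b(\beta n),\qquad f'(\beta n)\le b(\beta n)/p,\qquad f'(n-1)\ge b(n)/p .$$

Then (14) gives $\xi\le\Delta+\varepsilon$, and (15) gives $\xi/p\le\gamma+\varepsilon$. For small $\varepsilon$, this contradicts the hypothesis.

**Part 2.** Subtracting a linear function from $f$ changes the objective by a constant. We may therefore assume $f'(\beta n)=0$, and then concavity gives $b(\beta n)\ge0$.

Fix $0\le\ell\le L$. Summing (13) over the groups larger than $2^\ell n$ gives a lower bound on $b(2^\ell n)$. Concavity, (14) and (15) give an upper bound. Together,

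$$(L-\ell)\sigma\le b(2^\ell n)\le2^{-\ell}(\Delta+\varepsilon)+\gamma+\varepsilon. \tag{16}$$

The hypothesis is $\gamma<L\sigma/3$. Since $\beta\ge(56m)^2$, it implies

$$28m\Delta<56m+\tfrac43L\le2\sqrt\beta\le\beta^{2/3}.$$

Choose $\ell=\lceil\log_2(7m\Delta)\rceil$. Then $2^{-\ell}\Delta\le\sigma$ and $\ell+1<2L/3$. Now (16) yields

$$\gamma+2\varepsilon\ge(L-\ell-1)\sigma>L\sigma/3 ,$$

which is a contradiction for small $\varepsilon$. ∎

## 6. Conclusions

We extended the exactness guarantee for online subset selection to size-dependent costs and quantified the effect of unbalanced groups in the ball model. The original $\ell_\infty$ relaxation needs separation of order $1+\beta/m$. A Lorentz relaxation needs only $2+O(\log\beta/m)$, and for large $\beta$ no concave cost achieves a smaller order of excess.

Our probabilistic results are asymptotic in the group sizes and rely on items near the centers. For uniform samples, such items appear only when $n$ is exponential in $m$. We have not optimized the constants, and for balanced groups in low dimension the bound $3.29$ of [6] is smaller than ours. We also do not determine the order of $\Delta-2$ for $p=\infty$ when $\beta$ is much smaller than $m$.

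## References

[1] E. Elhamifar and M. C. De Paolis Kaluza, "Online summarization via submodular and convex optimization," *CVPR*, 2017.

[2] E. Elhamifar, G. Sapiro, and R. Vidal, "Finding exemplars from pairwise dissimilarities via simultaneous sparse recovery," *NIPS*, 2012.

[3] E. Elhamifar, G. Sapiro, and S. S. Sastry, "Dissimilarity-based sparse subset selection," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2016.

[4] A. Nellore and R. Ward, "Recovery guarantees for exemplar-based clustering," *Information and Computation*, 2015.

[5] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward, "Relax, no need to round: Integrality of clustering formulations," *ITCS*, 2015.

[6] A. Del Pia and M. Ma, "$k$-median: Exact recovery in the extended stochastic ball model," *Mathematical Programming*, 2023. arXiv:2109.02547.

[7] X. Li, Y. Li, S. Ling, T. Strohmer, and K. Wei, "When do birds of a feather flock together? $k$-means, proximity, and conic programming," *Mathematical Programming*, 2020.

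[8] A. De Rosa, A. Khajavirad, and Y. Wang, "On the power of linear programming for K-means clustering," arXiv:2402.01061, 2024.

[9] M. T. Hajiaghayi, M. Mahdian, and V. S. Mirrokni, "The facility location problem with general cost functions," *Networks*, 2003.

[10] F. Bach, "Structured sparsity-inducing norms through submodular functions," *NIPS*, 2010.

[11] P. Awasthi and A. Vijayaraghavan, "Clustering semi-random mixtures of Gaussians," *ICML*, 2018.

[12] C. E. Mueller and F. B. Weissler, "Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere," *Journal of Functional Analysis*, 1982.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[14] H. F. Blichfeldt, "The minimum value of quadratic forms, and the closest packing of spheres," *Mathematische Annalen*, 1929.
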